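\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{times}
\usepackage[hmargin=2.0cm,vmargin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newenvironment{namedassumption}[1]
  {\renewcommand\theassumption{#1}\begin{assumption}}{\end{assumption}}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
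\newcommand{\cK}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\ud}{\mathrm d}
\newcommand{\ue}{\mathrm e}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Quasi-optimality of Deep Gradient Flow Methods]{Quasi-optimality of Deep Gradient Flow Methods for PDE\MakeLowercase{s} at finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that deep gradient flow methods (DGFMs), including their training, are quasi-optimal at finite width.
We consider regular solutions of semilinear parabolic equations and a class of shallow networks whose hidden parameters are trained.
The $H^1$-error at every time step is at most a constant times the sum of the error of the initial fit, the step size, and $\tau^{-1/2}$, where $\tau$ is a lower bound for the training time per step.
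The constant does not depend on the number of neurons, and no relation between width, step size and training time is required.
A nearly best initial network therefore remains nearly best, among networks of the same width, at all later times, and an explicit initialization yields the optimal rate in the number of neurons.
The proof uses no wide network limit. It shows that the accuracy of a network prevents the collapse of its tangent space.
\end{abstract}

\maketitle

\section{Introduction}

Deep learning methods for partial differential equations (PDEs) replace the linear trial space of a classical scheme by a neural network, and the linear solver by gradient descent.
The Deep Galerkin Method of Sirignano and Spiliopoulos \cite{SS} and the physics-informed networks of Raissi, Perdikaris and Karniadakis \cite{RPK} fit one network to the residual on the whole space-time domain.
Deep gradient flow methods (DGFMs) advance in time instead.
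Each step of an implicit scheme is written as the minimization of an energy, as in the deep Ritz method of E and Yu \cite{EY}, and the network is trained on this energy, usually starting from the parameters of the previous step; see \cite{GLT,PKSH,PR}.

We study these methods for the equation
\begin{equation}\label{eq:pde}
 u_t+\cL u+F(t,u)=0,\quad t\in[0,T],\qquad u(0)=u_0,
\end{equation}
where $\cL$ is a symmetric elliptic operator and $F$ is a possibly nonlinear term of lower order.
Let $U^k$ be the network with $n$ neurons computed at time $t_k=kh$.
Liu, Papapantoleon and Rou \cite{LPR} split the \emph{generalization error} $U^k-u(t_k)$ into a quadrature error, which they set aside and so shall we, and three further parts:
\begin{itemize}
\item the \emph{time-stepping error}, due to the step size $h$;
\item the \emph{approximation error}, due to the finite width $n$;
\item the \emph{training error}, due to minimizing a non-convex loss by a gradient method for a finite time $\tau$.
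\end{itemize}
For one fixed time step, they prove that a randomly initialized network $n^{-\delta}\sum_i\beta_i\psi(\alpha_ix+c_i)$, with $\frac12<\delta<1$, converges to the solution of that step when first $n\to\infty$ and then $\tau\to\infty$.
In this limit the neurons do not move, and the training dynamics is linear.

A numerical analyst would ask for more.
The error of a Galerkin method is controlled by the best approximation from the space actually used, uniformly in the number of time steps; see Thom\'ee \cite{Tho}.
Two obstacles stand in the way of such a statement for networks.
First, the networks of a given width form a non-convex set, so even exact minimization need not be stable from one step to the next.
Second, repeated training may lead to parameters at which the network is accurate but can no longer move in the direction that the PDE requires.
Zhang, Chen, Vanden-Eijnden and Peherstorfer \cite{ZCVP} call this \emph{tangent space collapse}.

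The available results avoid these obstacles or exclude them by assumption.
The global convergence theorems of \cite{JSC,LPR,SSC} belong to the lazy regime \cite{COB}, in which the width is so large that the parameters stay near their initial values.
Zheng, Wang and Yang \cite{ZWY} treat neural minimizing movements at finite width with a Gauss--Newton solver, assuming a non-degenerate Jacobian and a bound on the approximation error of every step.
For the related Dirac--Frenkel and Neural Galerkin schemes \cite{BPV}, the quasi-optimality theorem of Lubich \cite{Lub} depends on the curvature of the trial manifold.
The bounds of \cite{ZCVP,dLL} contain computed residuals, and the \emph{a priori} bound of Feischl, Lasser, Lubich and Nick \cite[Section 3.2]{FLLN} takes the quality of the tangent spaces as an input.
Outside the lazy regime, Chizat and Bach \cite{CB} show that infinitely wide networks reach a global minimizer if their training converges.
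Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} obtain local rates at infinite width, and Glasgow and Bruna \cite{GB} transfer sufficiently fast rates to finite width, up to an error that is at best of Monte Carlo size.

Our main result, Theorem \ref{thm:main}, is the \emph{a priori} estimate
\begin{equation}\label{eq:intro}
 \max_k\norm{U^k-u(t_k)}_{H^1}\le C\Big(\norm{U^0-u_0}_{H^1}+h+\tau^{-1/2}\Big),
\end{equation}
with $C$ independent of $n$, $h$ and $\tau$.
The network is trained by gradient flow, with learning rates adapted to the weight of each neuron, for any time not shorter than $\tau$.
The neurons may travel far, collide or lose their weight.
We also show that the best approximation errors at different times are comparable.
Thus, if the initial fit is nearly best, the first term in \eqref{eq:intro} can be replaced by the best approximation error of $u(t_k)$ \emph{at the same width $n$}, which is a C\'ea lemma for the trained network.
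On the torus, an explicit initialization gives the optimal rate in $n$ (Theorem \ref{thm:rates}).
Under a step size restriction we obtain the corresponding estimate for the plain gradient flow of \cite{LPR}, with fixed scales, at the feature-learning endpoint $\delta=1$ (Theorem \ref{thm:plain}).
We know of no earlier bound of the form \eqref{eq:intro} for networks whose hidden layer is trained.

The main idea is short.
The error of a network is the convolution of $\psi$ with a signed measure $\nu$, the difference between the weighted empirical measure of the neurons and a smooth positive density $\rho(t)$ that represents the solution.
Its $H^1$-norm is a negative Sobolev norm of $\nu$.
Multiplying each weight by the value of $\rho(t+h)/\rho(t)$ at the centre of its neuron multiplies $\nu$ by the same smooth function, and so changes the error by a factor $1+O(h)$ only.
Hence every accurate network lies within distance $O(h)$ of one that is almost equally accurate at the next time.
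On this scale the loss is close enough to convex for gradient flow to compete with that network.

Comparing particles with a smooth density through a commutator estimate is the modulated energy method of Duerinckx \cite{Due} and Serfaty \cite{Ser}.
The identification of the loss of a network with a Sobolev norm, and the addition of a constant to make the representing density positive, appear in \cite{CCCF}.
The training flow is the conic particle flow of Chizat \cite{Chi}, and our Lyapunov function for it is of the kind used in \cite{Chi,WC}.

Our hypotheses differ from those of \cite{LPR}.
We need a regular solution, a fixed output offset that is large enough for this solution, and a lower bound on the Fourier transform of $\psi$.
The scales $\alpha_i$ are either fixed or trained within an interval determined by $\psi$.
Training takes place in continuous time.
The constants depend on the dimension, and we make no claim about the curse of dimensionality.

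Section \ref{sec:dgfm} describes the method.
Section \ref{sec:approx} studies the propagation of the approximation error, and Section \ref{sec:train} treats the training and proves the main results.
The appendix contains the multiplier estimates and further examples.

\subsection{Notation}
The domain $X$ is $\R^d$ or the torus $\T^d=(\R/2\pi\Z)^d$ with normalized measure.
We write $\norm{\cdot}$ for the norm of $L^2(X)$, $\norm{\cdot}_r$ for the norm of the Sobolev space $H^r(X)$, and $\ip{\cdot,\cdot}$ for the $L^2$ product and the duality of $H^{-1}$ and $H^1$.
The Fourier transform of $f$ is $\hat f$, and $\ip{\xi}=(1+|\xi|^2)^{1/2}$.
On the torus, a function $f\in L^1(\R^d)$ stands for its periodization, with Fourier coefficients $\hat f(\xi)$, $\xi\in\Z^d$.
Densities are identified with measures.
The letter $t$ denotes physical time and $s$ training time.
Constants $C$ may depend on the equation, its solution, the activation function and the offset.
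They never depend on $n$, $h$, $k$, $\tau$ or the parameters of the network.

\section{Deep gradient flow methods at finite width}\label{sec:dgfm}

The five assumptions of this section are in force throughout.

\subsection{The equation and the loss}
Let $\cL:H^1\to H^{-1}$ be linear and set $a(v,w)=\ip{\cL v,w}$.

\begin{namedassumption}{(SA)}
The form $a$ is symmetric, and $0\le a(v,v)\le M\norm{v}_1^2$.
\end{namedassumption}

\begin{namedassumption}{(G\AA)}
There are $\lambda_1>0$ and $\lambda_2\ge0$ with $a(v,v)\ge\lambda_1\norm{v}_1^2-\lambda_2\norm{v}^2$.
\end{namedassumption}

\begin{namedassumption}{(LIP)}
The map $F:[0,T]\times H^1\to L^2$ satisfies $\norm{F(t,v)-F(t',w)}\le M(|t-t'|+\norm{v-w}_1)$.
\end{namedassumption}

The energy norm, given by $\tn{v}^2=a(v,v)+\norm{v}^2$, is then equivalent to $\norm{\cdot}_1$.
Let $h=T/K$ with $K\in\mathbb N$. The loss of step $k\in\{1,\dots,K\}$ is the one used in \cite{PR,LPR},
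\begin{equation}\label{eq:loss}
 I^k(v)=\frac12\norm{v-U^{k-1}}^2+\frac h2a(v,v)+h\ip{F(t_{k-1},U^{k-1}),v}.
\end{equation}
We denote its derivative by $\D I^k(v)\in H^{-1}$.

\subsection{The networks}
Fix $\sigma>\frac d2+3$ and an integer $m>\sigma+\frac d2+2$.

\begin{namedassumption}{(ACT)}
The activation function $\psi\in L^1(\R^d)$ is real, $\hat\psi$ is of class $C^2$, and
\[
 |\hat\psi(\xi)|\ge C^{-1}\ip{\xi}^{-\sigma},\qquad |\partial^\gamma\hat\psi(\xi)|\le C\ip{\xi}^{-\sigma-|\gamma|}\quad\text{for }|\gamma|\le2.
\]
\end{namedassumption}

\begin{namedassumption}{(REG)}
Equation \eqref{eq:pde} has a solution $u\in C^2([0,T];L^2)$ of the form $u(t)=\psi*(q(t)\pi)$, where $q\in C^1([0,T];H^m)$ and $\pi$ is a probability density on $X$. On the torus, $\pi=1$.
\end{namedassumption}

On the torus, this representation just means that $u\in C^1([0,T];H^{m+\sigma})$.
On either domain $u\in C^1([0,T];H^3)$, because $\psi\in H^3$.
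Fix a positive number $\Lambda\ge4\sup|q|$ and put
\[
 g=-\Lambda\,\psi*\pi,\qquad \rho(t)=(\Lambda+q(t))\pi,\qquad\text{so that}\qquad u(t)=g+\psi*\rho(t).
\]
We call $g$ the \emph{offset}. On the torus it is a constant output bias.

\begin{definition}[Neural network]\label{def:nn}
The class $\cN_n$ consists of the functions
\[
 V(\theta)=g+\sum_{i=1}^n\beta_i\,\varphi(w_i),\qquad\theta=(\beta_i,w_i)_{i=1}^n,\quad\beta_i>0,
\]
of one of the following types.
\begin{itemize}
\item[(A)] \emph{Weights and centres are trained.} Here $w=c\in\R^d$ and $\varphi(w)=\psi(\cdot-c)$.
\item[(B)] \emph{Only the centres are trained.} The neurons are as in (A), and the weights are fixed. For this type we assume that $X=\T^d$, that $\int u(t)$ is constant in time, and that $\cL v=-\dv(A\nabla v)+a_0v$ with $A$ symmetric and Lipschitz and $a_0$ bounded.
\item[(C)] \emph{Weights, centres and scales are trained.} Here $w=(c,\omega)\in\R^{d+1}$ and $\varphi(w)=\alpha^{d-\sigma}\psi(\alpha(\cdot-c))$, with the smoothly clipped scale $\alpha=1+\bar\alpha\tanh\omega$. For this type we assume that $X=\T^d$ and that $\hat\psi(\xi)-|\xi|^{-\sigma}$ decays faster than any power. The number $\bar\alpha\in(0,\frac12]$ depends only on $\psi$ and is fixed in \eqref{eq:zeta}.
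\end{itemize}
\end{definition}

By (ACT), $w\mapsto\varphi(w)\in H^1$ is of class $C^2$ and is bounded together with its first two derivatives.
The best approximation error at time $t$ is
\[
 E_n(t)=\inf_{V\in\cN_n}\norm{V-u(t)}_1.
\]

\subsection{The training}
In step $k$, set $p(w)=\ip{\D I^k(V(\theta)),\varphi(w)}$.
The derivatives of $I^k(V(\theta))$ with respect to $\beta_i$ and $w_i$ are $p(w_i)$ and $\beta_i\nabla p(w_i)$.
As in \cite{Chi}, we use the learning rates $\beta_i$ and $1/\beta_i$, which gives
\begin{equation}\label{eq:flow}
 \frac{\ud\beta_i}{\ud s}=-\beta_i\,p(w_i),\qquad\frac{\ud w_i}{\ud s}=-\nabla p(w_i).
\end{equation}
For type (B), the first equation is replaced by $\ud\beta_i/\ud s=0$.
The vector field is locally Lipschitz, and the loss does not increase along the flow.
Since $I^k$ is coercive, $p$ and $\nabla p$ stay bounded.
Hence the flow exists for all $s\ge0$, and the weights remain positive.

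\begin{definition}[DGFM]\label{def:dgfm}
A sequence $U^k=V(\theta^k)\in\cN_n$, $0\le k\le K$, is a \emph{DGFM with training time $\tau$} if
\[
 I^k(U^k)\le I^k\big(V(\theta(\tau))\big)\qquad\text{for every }k\ge1,
\]
where $\theta(\cdot)$ solves \eqref{eq:flow} with $\theta(0)=\theta^{k-1}$.
\end{definition}

One may stop the flow at time $\tau$, continue it for as long as one likes, or hand the result to any other optimizer that does not increase the loss.

\begin{example}[Option pricing]
In logarithmic variables, the multi-dimensional Black--Scholes and Merton equations with a non-degenerate covariance matrix satisfy (SA), (G\AA) and (LIP) on $\R^d$.
The drift, discounting and jump terms go into $F$.
For Schwartz data, $u$ is smooth in time with values in the Schwartz space.
Then (REG) holds for the activation functions of Example \ref{ex:act}, with $\pi$ proportional to $\ip{x}^{-d-1}$.
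\end{example}

\begin{example}[Allen--Cahn and Fokker--Planck equations]
On the torus, let $\cL=-\Delta$ and $F(u)=\epsilon^{-2}(u^3-u)$, with smooth data satisfying $|u_0|\le1$.
The solution is smooth and takes values in $[-1,1]$, so the assumptions hold once the nonlinearity is continued as a Lipschitz function outside $[-2,2]$.
Uniformly parabolic Fokker--Planck equations with smooth data and smooth time-independent coefficients also satisfy the extra conditions of type (B).
\end{example}

\section{Propagation of the approximation error}\label{sec:approx}

In this section we leave the training aside.
We first show that every network can be adjusted to follow the solution with almost no loss of accuracy.
We then show that any function whose loss is comparable with that of the adjusted network is comparably accurate.

\subsection{Accurate networks can follow the solution}
We measure changes of the parameters by the non-negative quantity
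\[
 \cK(\theta^*|\theta)=\sum_{i=1}^n\Big(\beta_i-\beta_i^*+\beta_i^*\log\frac{\beta_i^*}{\beta_i}+\frac12\beta_i^*|w_i-w_i^*|^2\Big).
\]

\begin{theorem}\label{thm:track}
There exist $C$, $h_0\in(0,\frac14]$ and $r_0\in(0,\infty]$, independent of $n$, with $r_0=\infty$ for types (A) and (B), such that the following holds.
Let $t,t'\in[0,T]$ with $h=|t'-t|\le h_0$, and let $V(\theta)\in\cN_n$ have error $e=V(\theta)-u(t)$ with $\norm{e}_1\le r_0$.
Then there is $V(\theta^*)\in\cN_n$ whose error $e^*=V(\theta^*)-u(t')$ satisfies
\begin{equation}\label{eq:track}
 \norm{e^*-e}\le Ch\norm{e}_1,\qquad\tn{e^*}^2\le(1+Ch)\tn{e}^2,
\end{equation}
and whose parameters satisfy
\begin{equation}\label{eq:cost}
 \cK(\theta^*|\theta)\le Ch^2(1+\norm{e}_1).
\end{equation}
\end{theorem}

The essential point is that \eqref{eq:track} contains no additive term.
We need the following estimates, which are proved in Appendix \ref{app:mult}.

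\begin{lemma}\label{lem:mult}
Let $\nu$ be a finite signed measure on $X$ and $y=\psi*\nu$. For every function $G$ and every vector field $b$ in $H^m$,
\begin{align}
 \Big|\int G\,\ud\nu\Big|&\le C\norm{G}_{\sigma-1}\norm{y}_1,\label{eq:dual}\\
 \norm{\psi*(G\nu)}_1&\le C\norm{G}_m\norm{y}_1,\label{eq:mult}\\
 \norm{\dv(\psi*(b\nu))-b\cdot\nabla y}_1&\le C\norm{b}_m\norm{y}_1.\label{eq:comm}
\end{align}
\end{lemma}

We also use that $H^m$ is an algebra embedded in $C^1_b$.
Moreover, if $f\in\R+H^m$ is bounded below by a positive number, then division by $f$ is bounded on $H^m$, with a bound that depends only on this number and the norm of $f$.

\begin{proof}[Proof of Theorem \ref{thm:track}]
Let $\mu=\sum_i\beta_i\delta_{c_i}$. We treat the three types in turn.

\smallskip\noindent\emph{Type (A).}
Here $e=\psi*\nu$ with $\nu=\mu-\rho(t)$. Put
\begin{equation}\label{eq:reweight}
 G=\frac{q(t')-q(t)}{\Lambda+q(t)},\qquad\beta_i^*=(1+G(c_i))\beta_i,\qquad w_i^*=w_i.
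\end{equation}
Then $\norm{G}_m\le Ch$, and we choose $h_0$ so that $|G|\le\frac12$.
Since $\rho(t')=(1+G)\rho(t)$, we have $e^*=\psi*((1+G)\nu)$.
Thus \eqref{eq:mult} gives $\norm{e^*-e}_1\le Ch\norm{e}_1$, which implies \eqref{eq:track}.
This argument does not use the signs of the weights.
The inequality $(1+x)\log(1+x)-x\le x^2$ and \eqref{eq:dual} yield
\[
 \cK(\theta^*|\theta)\le\int G^2\,\ud\mu=\int G^2\rho(t)+\int G^2\,\ud\nu\le Ch^2(1+\norm{e}_1).
\]

\smallskip\noindent\emph{Type (B).}
The function $q_t$ has mean zero.
Following Moser \cite{Mos}, define $b=-\rho^{-1}\nabla\Delta^{-1}q_t\in C([0,T];H^m)$, so that $\rho_t+\dv(b\rho)=0$.
Move the centres along $b$ from time $t$ to time $t'$, and let $\theta^*$ be the result.
Along the way, let $\nu$ be the difference between the transported measure $\mu$ and $\rho$.
The error $y=\psi*\nu$ is of class $C^1$ in time with values in $H^2$, and by \eqref{eq:comm}
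\[
 y_t=-\dv(\psi*(b\nu))=-b\cdot\nabla y+z,\qquad\norm{z}_1\le C\norm{y}_1.
\]
With summation over repeated indices, the symmetry of $A$ and an integration by parts give
\[
 \int A\nabla y\cdot\nabla(b\cdot\nabla y)=\int A_{il}\,\partial_iy\,\partial_lb_j\,\partial_jy-\frac12\int\partial_j(b_jA_{il})\,\partial_iy\,\partial_ly .
\]
Hence $|a(y,b\cdot\nabla y)|\le C\norm{y}_1^2$.
It follows that $\norm{y_t}\le C\norm{y}_1$ and $\big|\frac{\ud}{\ud t}\tn{y}^2\big|\le C\tn{y}^2$, and Gr\"onwall's inequality proves \eqref{eq:track}.
Each centre moves by at most $Ch$, and $\sum_i\beta_i\le C(1+\norm{e}_1)$ by \eqref{eq:dual} with $G=1$. This proves \eqref{eq:cost}.

\smallskip\noindent\emph{Type (C).}
Define the real function $\zeta_\alpha$ on $\T^d$ by $\hat\zeta_\alpha(\xi)=\alpha^{-\sigma}\hat\psi(\xi/\alpha)/\hat\psi(\xi)-1$. Then
\[
 \varphi(w)=\psi*\big(\delta_c+\zeta_\alpha(\cdot-c)\big).
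\]
The coefficients $\hat\zeta_\alpha(\xi)$ decay faster than any power, uniformly in $\alpha\in[\frac12,\frac32]$, and tend to zero as $\alpha\to1$.
By dominated convergence we can fix $\bar\alpha$ such that
\begin{equation}\label{eq:zeta}
 \sup|\zeta_\alpha|\le\tfrac18\quad\text{and}\quad\norm{\zeta_\alpha}_m\le C\qquad\text{whenever }|\alpha-1|\le\bar\alpha.
\end{equation}
Write $\zeta_i=\zeta_{\alpha_i}(\cdot-c_i)$ and $\tilde\rho=\rho(t)-\sum_i\beta_i\zeta_i$.
Then $e=\psi*\nu$ with $\nu=\mu-\tilde\rho$.
Set $r_0=\Lambda|\hat\psi(0)|/2$, so that $|\nu(\T^d)|\le\Lambda/2$.
Since $\frac34\Lambda\le\rho\le\frac54\Lambda$, we get $\frac78\sum_i\beta_i\le\frac74\Lambda$. Therefore
\[
 \sum_i\beta_i\le2\Lambda,\qquad\tilde\rho\ge\frac\Lambda2,\qquad\norm{\tilde\rho}_m\le C.
\]
Consider the equation
\begin{equation}\label{eq:fixed}
 G=\frac1{\tilde\rho}\Big(q(t')-q(t)-\sum_i\beta_iG(c_i)\zeta_i\Big).
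\end{equation}
Its right-hand side is a contraction of $C(\T^d)$ with constant $\frac12$, so there is a solution with $\sup|G|\le Ch$.
Inserting this bound in \eqref{eq:fixed} gives $\norm{G}_m\le Ch$.
Choose $h_0$ so that $|G|\le\frac12$, and set $\beta_i^*=(1+G(c_i))\beta_i$ and $w_i^*=w_i$.
Then $e^*=\psi*\nu^*$, where by \eqref{eq:fixed}
\[
 \nu^*=\nu+G\mu+\sum_i\beta_iG(c_i)\zeta_i-\big(q(t')-q(t)\big)=\nu+G\mu-G\tilde\rho=(1+G)\nu.
\]
Now \eqref{eq:track} follows as for type (A), and $\cK(\theta^*|\theta)\le\sum_i\beta_iG(c_i)^2\le Ch^2$.
\end{proof}

\begin{corollary}\label{cor:best}
For all $n$ and all $t,t'\in[0,T]$, we have $\min\{E_n(t'),r_0\}\le CE_n(t)$.
\end{corollary}

\begin{proof}
Take a network with error $e$ at time $t$, and apply Theorem \ref{thm:track} along a fine partition of the interval between $t$ and $t'$.
The resulting errors have norm at most $C_0\norm{e}_1$ for a constant $C_0$, and every application is legitimate if $C_0\norm{e}_1\le r_0$.
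Hence $E_n(t')\le C_0\norm{e}_1$ or $r_0<C_0\norm{e}_1$.
\end{proof}

\begin{remark}[Collapse]
Some hypothesis such as (REG) is needed for \eqref{eq:intro}.
Consider the heat equation on the torus with $u_0=\psi$, take $g=0$, and start from $\beta_i=1/n$ and $c_i=0$.
The initial error is zero.
The flow \eqref{eq:flow} keeps the neurons identical, so the network stays in the closed set $\{\beta\psi(\cdot-c):\beta\ge0,\ c\in\T^d\}$.
This set does not contain the smooth non-zero function $u(T)$.
The final error is therefore bounded below, uniformly in $n$, $h$ and $\tau$.
\end{remark}

\subsection{Time stepping}
The next estimate compares values of the loss only.
It uses neither an Euler--Lagrange equation nor any structure of the trial set.

\begin{proposition}\label{prop:step}
Let $h\le\frac14$ and $e=U^{k-1}-u(t_{k-1})$.
Let $W\in H^1$ be such that $e^*=W-u(t_k)$ satisfies \eqref{eq:track}.
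Then, for every $v\in H^1$,
\begin{equation}\label{eq:step}
 \tn{v-u(t_k)}^2\le(1+Ch)\tn{e}^2+Ch^3+\frac2h\big(I^k(v)-I^k(W)\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:resid}
 \norm{\D I^k(W)}_{-1}\le Ch(\norm{e}_1+h),\qquad I^k(U^{k-1})-\inf_{H^1}I^k\le Ch(\norm{e}_1^2+h).
\end{equation}
\end{proposition}

\begin{proof}
Let $z=u(t_k)-u(t_{k-1})$, so that $\norm{z}_1\le Ch$. By \eqref{eq:pde},
\[
 f:=\frac zh+\cL u(t_k)+F(t_{k-1},U^{k-1})=\Big(\frac zh-u_t(t_k)\Big)+\Big(F(t_{k-1},U^{k-1})-F(t_k,u(t_k))\Big).
\]
Assumptions (REG) and (LIP) give $\norm{f}\le C(\norm{e}_1+h)$.
Expanding \eqref{eq:loss} shows that $I^k(u(t_k)+y)$ differs by a constant from
\[
 J(y)=\frac12\norm{y-e}^2+\frac h2a(y,y)+h\ip{f,y-e}.
\]
Young's inequality yields
\begin{equation}\label{eq:Jlow}
 \frac2hJ(y)\ge a(y,y)+\frac1{2h}\norm{y-e}^2-2h\norm{f}^2,
\end{equation}
and also $\norm{y}^2\le(1+4h)\norm{e}^2+\frac1{2h}\norm{y-e}^2$, because $h\le\frac14$. Consequently,
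\[
 \tn{y}^2\le\frac2hJ(y)+(1+4h)\norm{e}^2+2h\norm{f}^2.
\]
On the other hand, \eqref{eq:track} implies $a(e^*,e^*)\le a(e,e)+Ch\norm{e}_1^2$, and therefore
\[
 \frac2hJ(e^*)\le a(e,e)+Ch(\norm{e}_1^2+h^2).
\]
The last two displays, with $y=v-u(t_k)$, prove \eqref{eq:step}.

The first bound in \eqref{eq:resid} follows from $\D I^k(W)=e^*-e+h\cL e^*+hf$.
The left-hand side of the second equals $J(e-z)-\inf J$.
Here $J(e-z)\le Ch(\norm{e}_1^2+h)$ by inspection, and $\inf J\ge-h^2\norm{f}^2$ by \eqref{eq:Jlow}.
\end{proof}

\subsection{The Dirac--Frenkel principle}
The same argument works in continuous time.
It gives an \emph{a priori} bound for Neural Galerkin schemes, with or without regularization, that involves neither a curvature nor a residual.

\begin{proposition}\label{prop:df}
Let $\e\in[0,1]$, and let $V=V(\theta(t))$ be of type (A), with $\theta$ absolutely continuous on $[0,T']\subset[0,T]$.
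Suppose that, for almost every $t$, the velocity $\dot\theta$ minimizes
\[
 \frac12\norm{\dot V}^2+a(V,\dot V)+\ip{F(t,V),\dot V}+\e^2\sum_i\Big(\frac{\dot\beta_i^2}{\beta_i}+\beta_i|\dot c_i|^2\Big).
\]
Then $\norm{V(\theta(t))-u(t)}_1\le C\big(\norm{V(\theta(0))-u_0}_1+\e\big)$ on $[0,T']$.
\end{proposition}

\begin{proof}
Let $e=V-u$ and $f=F(t,V)-F(t,u)$.
For $\dot V=u_t+y$, the first three terms equal $\frac12\norm{y}^2+a(e,y)+\ip{f,y}$ up to a constant.
Compare $\dot\theta$ with the velocity $\dot\beta_i=G(c_i)\beta_i$, $\dot c_i=0$, where $G=q_t/(\Lambda+q)$.
For this velocity $y=\psi*(G(\mu-\rho))$.
By Lemma \ref{lem:mult}, $\norm{y}_1\le C\norm{e}_1$ and the penalty is at most $C\e^2(1+\norm{e}_1)$. Hence
\[
 \tfrac12\norm{\dot e}^2+a(e,\dot e)+\ip{f,\dot e}\le C(\norm{e}_1^2+\e^2).
\]
Young's inequality gives $\frac{\ud}{\ud t}\tn{e}^2\le C(\tn{e}^2+\e^2)$, and Gr\"onwall's inequality completes the proof.
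\end{proof}

\section{Quasi-optimality of the trained network}\label{sec:train}

The network of Theorem \ref{thm:track} is built from the unknown solution and cannot be computed.
In this section we show that gradient flow, which has no access to it, does almost as well.

\subsection{The generalization error}

\begin{theorem}\label{thm:main}
Let $h_0$ and $r_0$ be as in Theorem \ref{thm:track}.
There is a constant $C$ such that, for all $n\ge1$, $h\le h_0$ and $\tau\ge1$, every DGFM with training time $\tau$ satisfies
\begin{equation}\label{eq:main}
 \max_{0\le k\le K}\norm{U^k-u(t_k)}_1\le C\Big(\norm{U^0-u_0}_1+h+\tau^{-1/2}\Big).
\end{equation}
For type (C) we require the right-hand side to be at most $r_0$. For types (A) and (B) there is no such condition.
If in addition $\norm{U^0-u_0}_1\le QE_n(0)$ for some $Q\ge1$, then, with a constant $C'$ that is also independent of $Q$,
\begin{equation}\label{eq:cea}
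 \norm{U^k-u(t_k)}_1\le C'\Big(Q\inf_{V\in\cN_n}\norm{V-u(t_k)}_1+h+\tau^{-1/2}\Big),\qquad0\le k\le K.
\end{equation}
\end{theorem}

The proof rests on two lemmas.
The first shows that the strong convexity of the loss in function space absorbs the curvature of the parametrization.
Put $\norm{v}_{(h)}^2=\norm{v}^2+ha(v,v)$.
Since $I^k$ is quadratic and $h\le1$, we have for all $V,W\in H^1$
\begin{align}
 \ip{\D I^k(V),V-W}&=I^k(V)-I^k(W)+\tfrac12\norm{V-W}_{(h)}^2,\label{eq:quad}\\
 \norm{\D I^k(V)-\D I^k(W)}_{-1}&\le\sqrt{1+M}\,\norm{V-W}_{(h)}.\label{eq:lipD}
\end{align}

\begin{lemma}\label{lem:ode}
Let $W\in H^1$, and let $(V_s)_{s\ge0}$ be a continuous curve in $H^1$ along which $\gamma(s)=I^k(V_s)-I^k(W)$ is non-increasing.
Suppose that a $C^1$ function $Z\ge0$ and a number $B\ge0$ satisfy
\begin{equation}\label{eq:evi}
 Z'\le-\ip{\D I^k(V_s),V_s-W}+B\norm{\D I^k(V_s)}_{-1}Z.
\end{equation}
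Set $R=\norm{\D I^k(W)}_{-1}$ and $\vartheta=(1+M)B^2Z(0)^2+2BRZ(0)$. Then
\[
 \gamma(s)\le\vartheta+\frac{2Z(0)}s\qquad\text{for all }s>0,
\]
and $Z(s)\le Z(0)$ whenever $\gamma(s)>\vartheta$.
\end{lemma}

\begin{proof}
By \eqref{eq:quad}, \eqref{eq:lipD} and Young's inequality,
\[
 Z'\le-\gamma-\tfrac12\norm{V_s-W}_{(h)}^2+B\big(R+\sqrt{1+M}\,\norm{V_s-W}_{(h)}\big)Z\le-\gamma+BRZ+\tfrac12(1+M)B^2Z^2.
\]
There is nothing to prove if $\gamma(s)\le\vartheta$.
Otherwise $\gamma\ge\gamma(s)>\vartheta$ on $[0,s]$.
At every point of this interval where $Z\le Z(0)$, we then have $Z'\le-\gamma(s)+\vartheta/2<-\gamma(s)/2<0$.
Hence $Z$ never exceeds $Z(0)$ on $[0,s]$, and $0\le Z(s)\le Z(0)-s\gamma(s)/2$.
\end{proof}

\begin{lemma}\label{lem:conic}
Let $\theta(s)$ solve \eqref{eq:flow}, and let $W=V(\theta^*)\in\cN_n$.
Then $V_s=V(\theta(s))$ and $Z(s)=\cK(\theta^*|\theta(s))$ satisfy \eqref{eq:evi}, with $B$ depending only on $\psi$.
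\end{lemma}

\begin{proof}
Differentiating $Z$ gives
\begin{align*}
 Z'&=-\sum_i(\beta_i-\beta_i^*)p(w_i)+\sum_i\beta_i^*\nabla p(w_i)\cdot(w_i^*-w_i)\\
 &=-\ip{\D I^k(V_s),V_s-W}+\sum_i\beta_i^*\Big(p(w_i)+\nabla p(w_i)\cdot(w_i^*-w_i)-p(w_i^*)\Big).
\end{align*}
This also holds for type (B), where $\beta_i=\beta_i^*$.
The Hessian of $p$ has norm at most $B\norm{\D I^k(V_s)}_{-1}$, where $B$ bounds the second derivative of $\varphi$.
By Taylor's formula, the last sum is at most $B\norm{\D I^k(V_s)}_{-1}Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $e^k=U^k-u(t_k)$.
Fix $k\ge1$ and suppose that $x:=\norm{e^{k-1}}_1\le r_0$.
Apply Theorem \ref{thm:track} to $\theta^{k-1}$, with $t=t_{k-1}$ and $t'=t_k$, and let $W=V(\theta^*)$.
In the notation of the two lemmas, \eqref{eq:cost} and \eqref{eq:resid} read
\[
 Z(0)\le Ch^2(1+x),\qquad R\le Ch(x+h).
\]
By Definition \ref{def:dgfm} and Lemmas \ref{lem:ode} and \ref{lem:conic},
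\[
 I^k(U^k)-I^k(W)\le Ch^2\Big(h^2(1+x)^2+h(x+h)(1+x)+\frac{1+x}\tau\Big)\le Ch^2\Big(x^2+h^2+\frac1\tau\Big),
\]
where we used $h\le1\le\tau$. Inserting this in \eqref{eq:step}, we obtain
\[
 \tn{e^k}^2\le(1+Ch)\tn{e^{k-1}}^2+Ch\Big(h^2+\frac1\tau\Big).
\]
The discrete Gr\"onwall inequality gives the bound \eqref{eq:main} at step $k$, provided that all earlier errors have norm at most $r_0$.
This proviso holds by induction, because the right-hand side of \eqref{eq:main} is at most $r_0$.
Finally, $E_n(0)\le\norm{e^0}_1\le r_0$, so Corollary \ref{cor:best} gives $E_n(0)\le CE_n(t_k)$, and \eqref{eq:cea} follows.
\end{proof}

\begin{remark}
If the inequality in Definition \ref{def:dgfm} holds only up to a tolerance $h^2\eta^2$, the same proof adds $C\eta$ to \eqref{eq:main}.
If each $U^k$ minimizes $I^k$ over $\cN_n$, then every $\tau$ is admissible and the last term disappears.
\end{remark}

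\begin{remark}
These dynamics are not lazy.
For type (B), for instance, $\norm{U^k-U^0}_1\le C\sum_i\beta_i|c_i^k-c_i^0|$.
Whenever the solution changes by an amount of order one and the error is small, the weighted mean displacement of the centres is therefore bounded below, however large $n$ is.
\end{remark}

\subsection{Initialization and optimal rates}
Fitting $u_0$ is itself a non-convex problem, but the method can solve it by continuation.
The function $\tilde u(t)=tu_0/T$ satisfies
\begin{equation}\label{eq:aux}
 \tilde u_t-\Delta\tilde u+\frac{t\Delta u_0-u_0}T=0,\qquad\tilde u(0)=0,
\end{equation}
and this problem satisfies our assumptions with the same $\pi$, $\Lambda$ and $g$.
By the \emph{two-stage method} we mean the following procedure.
Start from $\beta_i=\Lambda/n$, $\alpha_i=1$ and given centres, and run a DGFM for \eqref{eq:aux}.
Then use its last network as $U^0$ in a DGFM for \eqref{eq:pde}, with the same $h$ and $\tau$.

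\begin{theorem}\label{thm:rates}
Consider the two-stage method with $\tau\ge1$ and $h$ below a constant independent of $n$ and $\tau$.
\begin{itemize}
\item[(i)] For type (A), with independent initial centres of law $\pi$,
\[
 \E\max_k\norm{U^k-u(t_k)}_1^2\le C\Big(\frac1n+h^2+\frac1\tau\Big).
\]
\item[(ii)] For types (A) and (C) on the torus, with $n=\ell^d$ and initial centres on the uniform grid,
\[
 \max_k\norm{U^k-u(t_k)}_1\le C\Big(n^{-(\sigma-1)/d}+h+\tau^{-1/2}\Big),
\]
provided, for type (C), that the right-hand side is at most $r_0$.
\item[(iii)] For neurons of fixed scale, the exponent in (ii) is optimal. If $X=\T^d$ and $u(t)$ is not a constant function, there is $c_0>0$ such that
\[
 \Big\|g'+\sum_{i=1}^n\beta_i\psi(\cdot-c_i)-u(t)\Big\|_1\ge c_0\,n^{-(\sigma-1)/d}
\]
for all $n\ge1$, all centres, all real weights and all constants $g'$.
\end{itemize}
\end{theorem}

\begin{proof}
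Let $V$ be the starting network.
We apply Theorem \ref{thm:main} twice, so for (i) and (ii) it suffices to bound $\norm{V-\tilde u(0)}_1=\norm{V}_1$.
In case (i), $V$ is an average of $n$ independent centred elements of $H^1$, whence $\E\norm{V}_1^2\le\Lambda^2\norm{\psi}_1^2/n$.
In case (ii), $\hat V(\xi)$ equals $\Lambda\hat\psi(\xi)$ on $\ell\Z^d\setminus\{0\}$ and vanishes elsewhere, whence $\norm{V}_1\le C\ell^{1-\sigma}$.

In (iii), the function inside the norm is $\psi*\nu$, where $\nu=\sum_i\beta_i\delta_{c_i}-(q(t)-\kappa)$ and $\kappa=g'/\hat\psi(0)$.
Since $q(t)$ is continuous and not constant, there are two cubes and a number $c_1>0$ with the following property.
For every $\kappa$, on at least one of the cubes, $q(t)-\kappa$ has constant sign and modulus at least $c_1$.
Divide that cube into $j^d$ equal subcubes, where $2n\le j^d\le Cn$.
At least half of them contain no centre in their interior.
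Let $G$ be the sum of rescaled copies of a fixed non-negative smooth bump of height one, with one copy inside each of these subcubes.
Then $|\int G\,\ud\nu|$ is bounded below by a positive constant, while $\norm{G}_{\sigma-1}\le Cj^{\sigma-1}$ by interpolation between integer orders.
The claim follows from \eqref{eq:dual}.
\end{proof}

\subsection{Plain gradient flow in the mean-field scaling}
We finally consider the training dynamics of \cite{LPR}, with one learning rate $n^{2\delta-1}$ for all parameters, at the endpoint $\delta=1$.
The scales are fixed, the weights have arbitrary signs, and nothing is clipped. Thus
\begin{equation}\label{eq:plain}
 V(\theta)=g+\frac1n\sum_{i=1}^n\beta_i\psi(\cdot-c_i),\qquad\frac{\ud\theta}{\ud s}=-n\nabla_\theta I^k(V(\theta)).
\end{equation}
With $p(c)=\ip{\D I^k(V(\theta)),\psi(\cdot-c)}$, the flow reads $\beta_i'=-p(c_i)$ and $c_i'=-\beta_i\nabla p(c_i)$.
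It exists for all $s\ge0$ for the same reason as \eqref{eq:flow}.

\begin{theorem}\label{thm:plain}
Let $\theta^k$ be obtained by running \eqref{eq:plain} from $\theta^{k-1}$ for time $\tau$, and let $U^k=V(\theta^k)$.
For every $\bar\beta>0$ there are constants $C,c_0>0$ with the following property.
If $n\ge1$, $\e\in(0,1]$ and
\[
 \max_i|\beta_i^0|\le\bar\beta,\qquad\norm{U^0-u_0}_1\le\e,\qquad\tau\ge\e^{-2},\qquad h\le c_0(\tau\e)^{-4},
\]
then $\max_k\norm{U^k-u(t_k)}_1\le C\e$.
\end{theorem}

\begin{proof}
The curvature now grows with the weights, so we have to control them. Let $e^k=U^k-u(t_k)$ and
\[
 |\theta|_n^2=\frac1n\sum_i(\beta_i^2+|c_i|^2),\qquad P_k=1+\Big(\frac1n\sum_i(\beta_i^k)^2\Big)^{1/2},\qquad B_k=1+\max_i|\beta_i^k|.
\]
We take $c_0\le h_0$, so that $h\le h_0\e^4$.

\smallskip\noindent\emph{Step 1: the loss.}
Fix $k$, define $\theta^*$ from $\theta^{k-1}$ by \eqref{eq:reweight} with $t=t_{k-1}$ and $t'=t_k$, and let $W=V(\theta^*)$.
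As noted there, \eqref{eq:track} holds for weights of any sign.
The function $Z=\frac12|\theta(s)-\theta^*|_n^2$ satisfies $Z(0)\le Ch^2P_{k-1}^2$ and
\begin{align*}
 Z'=-\ip{\D I^k(V_s),V_s-W}&+\frac1n\sum_i\beta_i^*\Big(p(c_i)+\nabla p(c_i)\cdot(c_i^*-c_i)-p(c_i^*)\Big)\\
 &-\frac1n\sum_i(\beta_i-\beta_i^*)\nabla p(c_i)\cdot(c_i-c_i^*).
\end{align*}
Hence \eqref{eq:evi} holds with $B=CB_{k-1}$. By Lemma \ref{lem:ode}, the slack
\[
 S_k=\vartheta+\frac{2Z(0)}\tau-\gamma(\tau)
\]
is non-negative. By \eqref{eq:resid} and Young's inequality,
\begin{equation}\label{eq:theta}
 \vartheta\le Ch^2\big(h^2B_{k-1}^2P_{k-1}^4+\norm{e^{k-1}}_1^2+h^2\big).
\end{equation}

\smallskip\noindent\emph{Step 2: the displacement.}
Let $s_1$ be the first time in $[0,\tau]$ at which $\gamma\le\vartheta$, and let $s_1=\tau$ if there is none.
Lemma \ref{lem:ode} and continuity give $Z(s_1)\le Z(0)$, so $|\theta(s_1)-\theta(0)|_n\le ChP_{k-1}$.
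Since $\gamma'=-|\theta'|_n^2$, we also have
\[
 |\theta(\tau)-\theta(s_1)|_n^2\le\tau\big(\gamma(s_1)-\gamma(\tau)\big)\le\tau S_k.
\]
Thus $P_k\le(1+Ch)P_{k-1}+\sqrt{\tau S_k}$, and Young's inequality gives
\[
 P_k^2\le(1+Ch)P_{k-1}^2+\frac{2\tau S_k}h.
\]
On the other hand, \eqref{eq:step} states that
\[
 \tn{e^k}^2\le(1+Ch)\tn{e^{k-1}}^2+Ch^3+\frac2h\Big(\vartheta+\frac{2Z(0)}\tau-S_k\Big).
\]
The slack therefore cancels in $Y_k=\tn{e^k}^2+P_k^2/\tau$.
With $\Theta_k=\tau(hB_kP_k)^2$, we obtain from \eqref{eq:theta}
\begin{equation}\label{eq:Y}
 Y_k\le\big(1+Ch(1+\Theta_{k-1})\big)Y_{k-1}+Ch^3.
\end{equation}

\smallskip\noindent\emph{Final step.}
We show by induction that $\Theta_k\le1$. The constants below do not depend on $c_0$.
Let $k\ge0$ and suppose that $\Theta_j\le1$ for all $j<k$.
Since $Y_0\le C\e^2$, \eqref{eq:Y} gives $Y_j\le C\e^2$ for all $j\le k$. In particular, $P_k^2\le C\tau\e^2$.

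For $1\le j\le k$, apply \eqref{eq:lipD} and \eqref{eq:quad} to $V_s$ and the minimizer of $I^j$ on $H^1$.
Together with the monotonicity of the loss and \eqref{eq:resid}, they show that throughout step $j$
\[
 \norm{\D I^j(V_s)}_{-1}^2\le C\Big(I^j(U^{j-1})-\inf_{H^1}I^j\Big)\le Ch\e^2.
\]
Thus $|\beta_i'|\le C\e\sqrt h$ during a total training time of at most $T\tau/h$, which gives $hB_k\le C\tau\e\sqrt h$.
Consequently $\Theta_k\le Ch(\tau\e)^4\le Cc_0$, and this is at most one if $c_0$ is small enough.
The induction is complete, and $\tn{e^k}^2\le Y_k\le C\e^2$ for all $k\le K$.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Multiplier and commutator estimates}\label{app:mult}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
Since $\hat y=\hat\psi\hat\nu$, Assumption (ACT) shows that $\norm{y}_1$ is equivalent to $\norm{\nu}_{1-\sigma}$.
This gives \eqref{eq:dual} by duality.
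Up to constant factors, and with sums in place of integrals on the torus, the Fourier transforms of the functions in \eqref{eq:mult} and \eqref{eq:comm} are
\[
 \int\frac{\hat\psi(\xi)}{\hat\psi(\eta)}\,\hat G(\xi-\eta)\,\hat y(\eta)\,\ud\eta
 \qquad\text{and}\qquad
 \int\frac{\xi\hat\psi(\xi)-\eta\hat\psi(\eta)}{\hat\psi(\eta)}\cdot\hat b(\xi-\eta)\,\hat y(\eta)\,\ud\eta.
\]
Every point $\xi'$ on the segment from $\eta$ to $\xi$ satisfies $\ip{\eta}\le\sqrt2\ip{\xi'}\ip{\xi-\eta}$.
The first quotient is therefore at most $C\ip{\xi-\eta}^\sigma$ in modulus.
The derivative of $\xi'\mapsto\xi'\hat\psi(\xi')$ is $O(\ip{\xi'}^{-\sigma})$, so by the mean value inequality the second quotient is at most $C\ip{\xi-\eta}^{\sigma+1}$ in modulus.

Multiply both integrals by $\ip{\xi}\le\sqrt2\ip{\eta}\ip{\xi-\eta}$ and apply Young's convolution inequality.
The two $H^1$-norms are then bounded by $C\norm{y}_1$ times the $L^1$-norms of $\ip{\cdot}^{\sigma+2}\hat G$ and $\ip{\cdot}^{\sigma+2}\hat b$, respectively.
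These are at most $C\norm{G}_m$ and $C\norm{b}_m$, because $m>\sigma+2+\frac d2$.
\end{proof}

\subsection{Examples}

\begin{example}[Activation functions]\label{ex:act}
The Mat\'ern kernel, given by $\hat\psi=\ip{\xi}^{-\sigma}$, satisfies (ACT).
So does the function with $\hat\psi=(|\xi|^2+\ue^{-|\xi|^2})^{-\sigma/2}$, which also satisfies the condition of type (C).
Both are smooth away from the origin and decay rapidly together with their derivatives.
Let $\chi\in C_c^\infty$ equal one near the origin.
Then $(1-\chi(\cdot/L))\psi$ tends to zero in the Schwartz space as $L\to\infty$.
For large $L$, the compactly supported function $\chi(\cdot/L)\psi$ therefore has the same properties as $\psi$.
\end{example}

For type (A), the proofs of Theorems \ref{thm:track}, \ref{thm:main} and \ref{thm:plain} use only three properties of the neurons.
These are the bounds on $\varphi$ and its first two derivatives, the multiplier estimate \eqref{eq:mult} for the function $G$ in \eqref{eq:reweight}, and the bound on $\int G^2\,\ud\mu$.
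On a compact domain the last one is automatic, since the mean of the network determines $\sum_i\beta_i$.
This gives two more classes of examples.

\begin{example}[Smooth activation functions with compact support]
Choose a real, even, non-zero $\chi\in C_c^\infty(\R^d)$ with $|\hat\chi(\xi)|\le C\exp(-|\xi|^{3/4})$, and define $\hat\psi=\exp(-|\cdot|^{1/2})*\hat\chi^2$.
Then $\psi\in C_c^\infty(\R^d)$ and $\int\psi\ne0$, so $\psi$ is an activation function in the sense of \cite{LPR}.
Since $|\cdot|^{1/2}$ is subadditive, $\hat\psi$ is comparable with $\exp(-|\xi|^{1/2})$.
On the torus, the proof of \eqref{eq:mult} then gives the same estimate with $\sum_\xi\ip{\xi}\exp(|\xi|^{1/2})|\hat G(\xi)|$ in place of $\norm{G}_m$.

Suppose that $u$ is of class $C^2$ in time with values in the bounded holomorphic functions on a complex strip around $\T^d$.
Then the same is true of $q$ and $1/(\Lambda+q)$ on a narrower strip, so this sum is $O(h)$ for the function $G$ in \eqref{eq:reweight}.
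Hence Theorem \ref{thm:main} for type (A) and Theorem \ref{thm:plain} hold for this activation function.
\end{example}

\begin{example}[Ridge networks]
Consider \eqref{eq:pde} for even functions on the sphere $\mathbb S^d$, with a smooth solution, and the neurons $\varphi(w)=|w\cdot x|^3$, $w\in\mathbb S^d$.
Each of them is a sum of two cubic ReLU units.
By the Funk--Hecke formula, the map $\nu\mapsto\int\varphi\,\ud\nu$ annihilates the odd spherical harmonics.
It multiplies those of even degree $j$ by non-zero numbers whose moduli are comparable with $(1+j)^{-\sigma}$, where $\sigma=(d+7)/2$; see Bach \cite[Appendix D.2]{Bach}.
Therefore $u(t)=\int\varphi(w)q(t,w)\,\ud w$ for a smooth even function $q$, and $\norm{\int\varphi\,\ud\nu}_1$ is equivalent to the $H^{1-\sigma}$-norm of the even part of $\nu$.
Multiplication by a smooth even function is bounded for this norm, which gives \eqref{eq:mult}.

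Extend $\varphi$ to a compactly supported $C^2$ map from $\R^{d+1}$ to $H^1(\mathbb S^d)$ that is homogeneous of degree zero near the sphere.
Then \eqref{eq:flow} preserves $|w_i|=1$, and Theorem \ref{thm:main} holds with $r_0=\infty$.
\end{example}

\end{document}
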